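# Reduced Lindblad Dynamics in Finite Dimension by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Lindblad generator $\mathcal L$ of a finite-dimensional quantum system, together with completely positive, trace-preserving reduction and injection maps $\mathcal R$ and $\mathcal J$ such that $\mathcal R\mathcal J$ is the identity. Grigoletto, Tao, Ticozzi and Viola proved that $\mathcal R\mathcal L\mathcal J$ generates a quantum dynamical semigroup when the two maps factorize the dual of a conditional expectation. We give a proof of a few lines that covers every such pair of maps. It consists of completing one square and taking one limit of matrix exponentials. It uses no structure theory of operator algebras, no product formula, and neither direction of the Gorini–Kossakowski–Lindblad–Sudarshan theorem. A separate short computation gives the reduced Hamiltonian and noise operators.

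## 1 Introduction

### 1.1 Context and motivation

A Markovian model of an open quantum system often carries far more variables than a given prediction requires. Model reduction (MR) replaces it with a smaller model. If the smaller model is to describe a quantum system in its own right, its evolution must be completely positive (CP) and trace-preserving (TP).

The MR framework of Ref. [1] passes to a smaller operator algebra through a CPTP reduction map $\mathcal R$, and returns through a CPTP injection map $\mathcal J$. Its central theorem [1, Theorem 4] states that, for every Lindblad generator $\mathcal L$, the reduced generator $\check{\mathcal L}=\mathcal R\mathcal L\mathcal J$ again generates a semigroup of CPTP maps. The same theorem supports the approximate reductions of Ref. [2]. The difficulty is that $\mathcal L$ is not a positive map in general, and that $e^{t\check{\mathcal L}}$ generally differs from the channel $\mathcal R e^{t\mathcal L}\mathcal J$.

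**Key advances.** We observe that the terms of $\mathcal L$ that are not manifestly CP are the cross terms of a square. Adding a large multiple of the identity and an arbitrarily small correction completes the square and produces a CP map. This relation survives the reduction because $\mathcal R\mathcal J=\mathcal I$. In the exponential, the multiple of the identity contributes only a positive scalar factor, and the correction can then be sent to zero.

**Related work.** Two earlier routes lead to the theorem.

The proof in Ref. [1] is algebraic. It uses the block form of $\mathcal R$ and $\mathcal J$ and two auxiliary lemmas to establish the module identity $\mathcal R[X\mathcal J(\rho)]=\mathcal J^\dagger(X)\rho$. It then invokes the Gorini–Kossakowski–Lindblad–Sudarshan (GKLS) characterization of generators [3,4], in the form of [5, Theorem 7.1]. The module identity could instead be obtained by citing Tomiyama's theorem on conditional expectations [6]. Reduced noise operators are constructed in Ref. [7].

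The second route is the quantum Zeno limit [8,9], and it is the shortest earlier argument that we know. For a CPTP projection $\mathcal P=\mathcal J\mathcal R$ one has $(\mathcal Pe^{t\mathcal L/n})^n\to e^{t\mathcal P\mathcal L\mathcal P}\mathcal P$. Möbus and Wolf [9] already note that the limiting evolution is CP on the range of $\mathcal P$. This argument has two inputs: the complete positivity of $e^{t\mathcal L}$, which is one direction of the GKLS theorem, and the convergence of the product. Our proof needs neither, and it yields the first as the special case $\mathcal R=\mathcal J=\mathcal I$.

The ingredients we use are classical. Shifting a generator by a multiple of the identity is the uniformization device for Markov chains. Combined with a limit, it belongs to the theory of cone-preserving semigroups of Schneider and Vidyasagar [10]. The view of Lindblad generators as tangent directions to the CP maps at the identity is developed in Refs. [11,12]. The square we complete is, up to a scalar, the familiar first-order Kraus step, used for example in Ref. [13]. Our contribution is the proof obtained by reducing this square directly.

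### 1.2 Structure and summary of main results

Section 2 fixes the setting. All spaces are finite-dimensional, and $\mathcal R,\mathcal J$ are CPTP maps with $\mathcal R\mathcal J=\mathcal I$. Under these assumptions we prove the following.

- *Reduced semigroup.* Theorem 1 in Sec. 3 shows that $e^{t\check{\mathcal L}}$ is CPTP for all $t\ge0$. This contains the full statement of [1, Theorem 4].
- *Reduced operators.* Proposition 1 in Sec. 4 gives a Hamiltonian and noise operators for $\check{\mathcal L}$, and recovers the Hamiltonian case [1, Corollary 1]. It is not needed for Theorem 1.

Section 5 contains examples, and we conclude in Sec. 6.

## 2 Dynamical setting and problem statement

### 2.1 Generators and completely positive maps

Let $\mathcal H$ be a finite-dimensional Hilbert space and $\mathfrak B(\mathcal H)$ its algebra of operators. A *Lindblad generator* is a map of the form

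$$
\mathcal L(\rho)=-i[H,\rho]+\sum_u\mathcal D_{L_u}(\rho),\qquad
\mathcal D_L(\rho)\equiv L\rho L^\dagger-\tfrac12\{L^\dagger L,\rho\},
\tag{1}
$$

with $H=H^\dagger$ and finitely many noise operators $L_u$. Cyclicity of the trace gives $\operatorname{tr}\mathcal L(\rho)=0$ for every $\rho$. Writing $\mathcal C_X(\rho)\equiv X\rho X^\dagger$, we can regroup Eq. (1) as

$$
\mathcal L(\rho)=\Phi(\rho)-K\rho-\rho K^\dagger,\qquad
\Phi\equiv\sum_u\mathcal C_{L_u},\qquad
K\equiv iH+\tfrac12\sum_uL_u^\dagger L_u .
\tag{2}
$$

A linear map is CP if its tensor product with the identity on $m\times m$ matrices preserves positive semidefiniteness, for every $m$. Two facts follow at once from this definition. Each $\mathcal C_X$ is CP. Nonnegative combinations, compositions and limits of CP maps are CP.

A *quantum dynamical semigroup* on an algebra is a family $\{e^{t\mathcal G}\}_{t\ge0}$ of CPTP maps of that algebra into itself.

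### 2.2 Reduction and injection maps

The reduced model lives on an algebra of block-diagonal matrices,

$$
\check{\mathscr A}=\bigoplus_k\mathfrak B(\mathcal H_{F,k})\subseteq\mathfrak B(\check{\mathcal H}),\qquad
\check{\mathcal H}=\bigoplus_k\mathcal H_{F,k},\qquad \dim\check{\mathcal H}<\infty .
$$

**Definition 1 (Reduction pair).** *A reduction pair consists of CPTP maps $\mathcal R:\mathfrak B(\mathcal H)\to\check{\mathscr A}$ and $\mathcal J:\check{\mathscr A}\to\mathfrak B(\mathcal H)$ such that $\mathcal R\mathcal J=\mathcal I$, the identity map of $\check{\mathscr A}$.*

The maps in [1, Theorem 4] are of this type. They are associated with a unital $*$-subalgebra of $\mathfrak B(\mathcal H)$ and are given by

$$
\mathcal R(X)=\bigoplus_k\operatorname{tr}_{\mathcal H_{G,k}}\!\big(W_kXW_k^\dagger\big),\qquad
\mathcal J\Big(\bigoplus_kX_k\Big)=\sum_kW_k^\dagger(X_k\otimes\tau_k)W_k .
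\tag{3}
$$

Here $\tau_k$ is a density operator on $\mathcal H_{G,k}$. The operators $W_k:\mathcal H\to\mathcal H_{F,k}\otimes\mathcal H_{G,k}$ satisfy $W_kW_l^\dagger=\delta_{kl}\mathbb 1$ and $\sum_kW_k^\dagger W_k=\mathbb 1$.

Both maps are built from conjugations, partial traces and tensoring with a state, so they are CP. The relations on the $W_k$, together with $\operatorname{tr}\tau_k=1$, show that they are TP and that

$$
\mathcal R\mathcal J\Big(\bigoplus_kX_k\Big)=\bigoplus_k(\operatorname{tr}\tau_k)X_k=\bigoplus_kX_k .
$$

We will make no further use of Eq. (3). It suffices to solve the following problem.

**Problem 1.** *Given a reduction pair and a Lindblad generator $\mathcal L$, show that $\check{\mathcal L}\equiv\mathcal R\mathcal L\mathcal J$ generates a quantum dynamical semigroup on $\check{\mathscr A}$.*

## 3 Reduction of semigroup dynamics

**Theorem 1 (Reduced Lindblad dynamics).** *Let $(\mathcal R,\mathcal J)$ be a reduction pair and $\mathcal L$ a Lindblad generator on the finite-dimensional space $\mathfrak B(\mathcal H)$. Then $\check{\mathcal L}=\mathcal R\mathcal L\mathcal J$ maps $\check{\mathscr A}$ into itself, and $e^{t\check{\mathcal L}}$ is CPTP for every $t\ge0$.*

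*Proof.* The range of $\check{\mathcal L}$ lies in $\check{\mathscr A}$ because that of $\mathcal R$ does. Since $\operatorname{tr}\check{\mathcal L}(\rho)=\operatorname{tr}\mathcal L(\mathcal J(\rho))=0$, the map $e^{t\check{\mathcal L}}$ is TP.

For $\varepsilon>0$, completing the square in Eq. (2) gives

$$
\mathcal L+\varepsilon\,\mathcal C_K+\varepsilon^{-1}\mathcal I
=\Phi+\varepsilon^{-1}\mathcal C_{\mathbb 1-\varepsilon K}.
\tag{4}
$$

The right-hand side is CP. Compose with $\mathcal R$ on the left and $\mathcal J$ on the right, and set $\mathcal Q\equiv\mathcal R\,\mathcal C_K\mathcal J$. Since $\mathcal R\mathcal J=\mathcal I$, we find that

$$
\Psi_\varepsilon\equiv\check{\mathcal L}+\varepsilon\mathcal Q+\varepsilon^{-1}\mathcal I
$$

is CP. The identity commutes with $\Psi_\varepsilon$, so for $t\ge0$ the map

$$
e^{t(\check{\mathcal L}+\varepsilon\mathcal Q)}
=e^{-t/\varepsilon}\sum_{m=0}^\infty\frac{t^m}{m!}\,\Psi_\varepsilon^{\,m}
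\tag{5}
$$

is CP. As $\varepsilon\to0$, the left-hand side converges to $e^{t\check{\mathcal L}}$, which is therefore CP. $\square$

*Remark 1.* The correction $\varepsilon\,\mathcal C_K$ cannot be omitted. For a qubit with $\mathcal L=-i[\sigma_z,\cdot\,]$, the operator $(\mathcal L+\lambda\mathcal I)(|+\rangle\langle+|)$ has determinant $-1$ for every real $\lambda$. A shift by the identity alone therefore never makes this generator positive.

*Remark 2.* One may prefer to define $\mathcal L$ abstractly as the generator of a quantum dynamical semigroup, possibly on a $*$-subalgebra that replaces $\mathfrak B(\mathcal H)$ in Definition 1. The proof applies with $\Psi_\varepsilon\equiv\varepsilon^{-1}\mathcal Re^{\varepsilon\mathcal L}\mathcal J$. This map is CP, and $\Psi_\varepsilon-\varepsilon^{-1}\mathcal I\to\check{\mathcal L}$, which is all that the last step uses. Thus neither definition of a generator requires the GKLS theorem.

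## 4 Explicit reduced models

### 4.1 Reduced Hamiltonian and noise operators

The argument of Ref. [1] also exhibits $\check{\mathcal L}$ in the form (2). For completeness, we derive its canonical form for an arbitrary reduction pair. This subsection follows the strategy of Ref. [1], but replaces its block computations with a standard commutator argument from the theory of fixed points of channels [5,14].

We use the Kraus representation theorem [15]: every CP map between full matrix algebras is a finite sum of maps $\mathcal C_X$, with $X$ possibly rectangular. Let $\Pi:\mathfrak B(\check{\mathcal H})\to\check{\mathscr A}$ be the CPTP map that deletes the off-diagonal blocks, and write

$$
\mathcal R=\sum_a\mathcal C_{A_a},\qquad \mathcal J\Pi=\sum_b\mathcal C_{B_b}.
$$

Since $\mathcal R$ is TP, $\sum_aA_a^\dagger A_a=\mathbb 1$. The Hilbert–Schmidt adjoint of $\mathcal J$ is $\mathcal J^\dagger(X)=\sum_bB_b^\dagger XB_b$. It takes values in $\check{\mathscr A}$ because $\Pi$ is the orthogonal projection onto that algebra.

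**Proposition 1 (Canonical form).** *Under the assumptions of Theorem 1, for all $\rho\in\check{\mathscr A}$,*

$$
\check{\mathcal L}(\rho)=-i[\check H,\rho]+\sum_{u,a,b}\mathcal D_{\check L_{uab}}(\rho),\qquad
\check H\equiv\mathcal J^\dagger(H),\qquad
\check L_{uab}\equiv A_aL_uB_b .
\tag{6}
$$

*Proof.* Set $Z_{ab}\equiv A_aB_b$. The condition $\mathcal R\mathcal J=\mathcal I$ reads $\sum_{a,b}Z_{ab}YZ_{ab}^\dagger=Y$ for $Y\in\check{\mathscr A}$. For $\rho\in\check{\mathscr A}$, apply it to $Y=\rho\rho^\dagger,\ \rho,\ \rho^\dagger$ and $\mathbb 1$ to obtain

$$
\sum_{a,b}[Z_{ab},\rho]\,[Z_{ab},\rho]^\dagger
=\rho\rho^\dagger-\rho\rho^\dagger-\rho\rho^\dagger+\rho\rho^\dagger=0 .
$$

Hence each $Z_{ab}$ commutes with $\check{\mathscr A}$, and so does $Z_{ab}^\dagger$. It follows that

$$
\mathcal R[K\mathcal J(\rho)]=\sum_{a,b}A_aKB_b\,\rho\,Z_{ab}^\dagger=\check K\rho,\qquad
\check K\equiv\mathcal R[K\mathcal J(\mathbb 1)]\in\check{\mathscr A}.
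$$

Taking traces gives $\operatorname{tr}(\check K\rho)=\operatorname{tr}[K\mathcal J(\rho)]=\operatorname{tr}[\mathcal J^\dagger(K)\rho]$ for all $\rho\in\check{\mathscr A}$. Both $\check K$ and $\mathcal J^\dagger(K)$ belong to $\check{\mathscr A}$, so they are equal. Using $\sum_aA_a^\dagger A_a=\mathbb 1$, we get

$$
\check K=\mathcal J^\dagger(K)=i\check H+\tfrac12\sum_{u,a,b}\check L_{uab}^\dagger\check L_{uab}.
$$

Taking adjoints in $\mathcal R[K\mathcal J(\rho^\dagger)]=\check K\rho^\dagger$ gives $\mathcal R[\mathcal J(\rho)K^\dagger]=\rho\check K^\dagger$. Finally, $\mathcal R\Phi\mathcal J=\sum_{u,a,b}\mathcal C_{\check L_{uab}}$ on $\check{\mathscr A}$. Substituting these expressions into Eq. (2) yields Eq. (6). $\square$

Setting all noise operators to zero recovers the closed-system case.

**Corollary 1.** *If $(\mathcal R,\mathcal J)$ is a reduction pair and $\mathcal L=-i[H,\cdot\,]$, then $\check{\mathcal L}=-i[\check H,\cdot\,]$, with $\check H=\mathcal J^\dagger(H)\in\check{\mathscr A}$ self-adjoint.*

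### 4.2 Reachable- and observable-based exactness

Theorem 1 assumes no compatibility between $\mathcal L$ and the reduction pair. Compatibility matters only when the reduced model must reproduce the original one. We recall the standard linear argument, for the two conditions used in Ref. [1].

Suppose first that $\mathcal J\mathcal R$ fixes $\mathcal L^m(\rho_0)$ for all $m\ge0$. Induction on $m$ gives $\check{\mathcal L}^m\mathcal R(\rho_0)=\mathcal R\mathcal L^m(\rho_0)$, and summing the exponential series gives

$$
\mathcal Je^{t\check{\mathcal L}}\mathcal R(\rho_0)=e^{t\mathcal L}(\rho_0).
$$

Suppose instead that a linear output map $\mathcal O$ satisfies $\mathcal O\mathcal L^m\mathcal J\mathcal R=\mathcal O\mathcal L^m$ for all $m\ge0$. Induction now gives $\mathcal O\mathcal J\check{\mathcal L}^m=\mathcal O\mathcal L^m\mathcal J$, and therefore

$$
\mathcal O\mathcal Je^{t\check{\mathcal L}}\mathcal R=\mathcal Oe^{t\mathcal L}.
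$$

In either case the reduced model is exact, and by Theorem 1 it is a quantum dynamical semigroup.

## 5 Illustrative applications

*Example 1 (Eliminating a bath).* Let $\mathcal H=\mathcal H_S\otimes\mathcal H_B$, $\mathcal R=\operatorname{tr}_B$ and $\mathcal J(\rho)=\rho\otimes\tau$, where $\tau=\sum_bp_b|b\rangle\langle b|$ is a density operator. We may take $A_a=\mathbb 1\otimes\langle a|$ and $B_b=\sqrt{p_b}\,\mathbb 1\otimes|b\rangle$. Equation (6) gives the averaged Hamiltonian $\operatorname{tr}_B[H(\mathbb 1\otimes\tau)]$ and the noise operators $\sqrt{p_b}\,\langle a|L_u|b\rangle$, with matrix elements taken on the bath. This model need not be exact, but it is always a quantum dynamical semigroup.

*Example 2 (Channels that are not a reduction pair).* The condition $\mathcal R\mathcal J=\mathcal I$ cannot be dropped. On a qubit, take $\mathcal R=\mathcal I$, $\mathcal J=\mathcal C_{\sigma_x}$ and $\mathcal L=\mathcal D_{\sigma_z}$. Then $\mathcal R\mathcal L\mathcal J$ annihilates $\mathbb 1$ and sends $\sigma_y$ to $2\sigma_y$. Its exponential maps the state $(\mathbb 1+\sigma_y)/2$ to $(\mathbb 1+e^{2t}\sigma_y)/2$, which has a negative eigenvalue for every $t>0$.

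## 6 Conclusions and outlook

In finite dimension, the reduced Lindblad dynamics theorem of Ref. [1] follows from the identity (4) and the series (5). The proof uses only that $\mathcal R$ and $\mathcal J$ are channels with $\mathcal R\mathcal J=\mathcal I$. The algebraic structure of the reduced space is needed only afterwards, to write down reduced operators and to choose a small model. We have not addressed the separate minimality and symmetry results of Ref. [1].

For unbounded generators, such as those of bosonic modes, the correction $\varepsilon\,\mathcal C_K$ need not be small in norm, and the limit in Eq. (5) would require additional assumptions. Identifying useful assumptions of this kind is a natural next step.
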